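# Limits to posterior adaptation in the supremum $L_1$ norm for partition models of conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether the partition in a Bayesian partition model for conditional densities can be learned from the data at no cost in the supremum $L_1$ norm. Each cell carries an independent density, drawn for instance from a Dirichlet process mixture of normals. We show that the answer is negative for every prior on partitions into convex cells, and we determine the cost. Suppose that a single density is learned at rate $n^{-1/(2+s)}$. If the posterior contracts at rate $n^{-a}$ in the supremum $L_1$ norm over an $\alpha$-Hölder class in $d$ covariates, and at rate $n^{-b}$ when the response is independent of the covariates, then $(2+d/\alpha)a+sb\le1$. Every pair $a\le b<1/(2+s)$ satisfying this inequality strictly is attained by a tree prior. In particular, no such prior adapts to two values of $\alpha$. Allowing a single non-convex cell removes the obstruction.

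*Key words and phrases:* Nonparametric Bayesian inference, Adaptation, Conditional density estimation, Random partition, Lower bound.

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be an iid sample from $f_0(y|x)q(x)$ on $\mathbb R\times\mathbb X$, where $\mathbb X=[0,1]^d$. A partition model for the conditional density is the prior $\Pi_n$ given by

$$f(y|x)=\sum_{C\in T}f_C(y)\mathbb 1_C(x),\qquad T\sim\pi_n,\qquad f_C\,|\,T\overset{\rm iid}{\sim}\tilde\Pi.\tag{1}$$

Here $T$ is a finite partition of $\mathbb X$ and $\tilde\Pi$ is a nonparametric prior on densities. Two conditional densities are thus either equal or independent. De Blasi and Walker (2016) studied (1) under the loss

$$\|f-f_0\|_{1,\infty}=\sup_{x\in\mathbb X}\|f(\cdot|x)-f_0(\cdot|x)\|_1,$$

which controls prediction at every covariate value. Their partition is deterministic, and its mesh is tuned to the smoothness of $f_0$.

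The natural remedy is to let the data choose the partition. When each cell carries one real parameter, this costs at most a logarithmic factor in the supremum norm (Castillo and Ročková, 2021). We ask whether some prior $\pi_n$ does as well when each cell carries a whole density.

We call $\Pi_n$ a *convex partition prior* if all its cells are convex. Otherwise $\pi_n$ is arbitrary, and it may depend on $n$ and on $X_1,\dots,X_n$. This covers regular grids, trees with axis-parallel or oblique splits, and Voronoi tessellations. Suppose that $\tilde\Pi$ learns one density at rate $n^{-1/(2+s)}$. Let $n^{-a}$ be the supremum $L_1$ rate over conditional densities that are $\alpha$-Hölder in $x$, and let $n^{-b}$ be the rate when $Y$ is independent of $X$. We prove that the exponents available to convex partition priors are described by

$$(2+d/\alpha)\,a+s\,b\le1.\tag{2}$$

So any gain from pooling under independence is paid for by a power of $n$ in the supremum $L_1$ norm.

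The reason is as follows. A cell with $m$ observations loses about $m^{s/(2+s)}$ in log marginal likelihood while learning its density. To isolate a small feature with convex cells, its surroundings must be cut into pieces, and each piece learns the same density again. The prior $\pi_n$ can offset this loss by rewarding cuts. However, a reward that suffices for one background density is too large for a slightly simpler one, under which the posterior then cuts without need.

We close with the related literature. Partition models go back to Chipman et al. (1998). Versions with nonparametric cells, with consistency results, are due to Ma (2017) and Payne et al. (2020). Adaptive rates for conditional densities in losses averaged over $x$ are obtained by Shen and Ghosal (2016), Norets and Pati (2017) and Norets and Stenborg Petterson (2026). Adaptation in the supremum norm is achieved for regression functions and densities by Hoffmann et al. (2015) and Naulet (2022) with spike-and-slab priors. Castillo and Ročková (2021) and Ročková and Rousseau (2021) achieve it for regression functions with trees and interval partitions.

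The last two papers also contain the closest negative results. They show that flat trees and hierarchical Gaussian priors, which have one global resolution, lose a power of $n$, and they use local partitions as a cure. Our bound holds for every law on convex partitions, however local. Unlike the lower bound on posterior tails in Hoffmann et al. (2015), it is a restriction on a class of priors and not on the experiment. Lower bounds obtained by comparing prior masses go back to Castillo (2008), and the view of the marginal likelihood as a cost of learning is that of Rissanen (1986).

Section 2 states the results and applies them to Dirichlet process mixtures. Section 3 contains the main proofs and Section 4 a discussion. The remaining proofs are in the Appendix.

**Notation and conventions.** The density $q$ is bounded away from zero and infinity, and $Q$ is its distribution. We write $|C|$ for Lebesgue measure and $n_C$ for the number of $X_i$ in $C$. The Hellinger distance is $H(f,g)=[\int(\sqrt f-\sqrt g)^2]^{1/2}$, so $\|f-g\|_1\le2H(f,g)$. We also use the weaker loss

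$$\|f-f_0\|_{1,2}^2=\int_{\mathbb X}\|f(\cdot|x)-f_0(\cdot|x)\|_1^2\,q(x)\,dx.$$

A density is identified with a conditional density that is constant in $x$. The number of $L_1$ balls of radius $\eta$, centered at densities, needed to cover $S$ is $N(\eta,S)$. The true law and expectation are $P_0$ and $E_0$. "With high probability" means with $P_0$-probability tending to one, uniformly in the $f_0$ under consideration. The constant $c$ may change from line to line.

## 2 Main results

### 2.1 Posterior convergence theorems

Let $\mathcal G$ be a convex, $L_1$-closed set of densities on $\mathbb R$. We assume that its members have all exponential moments, and that $g\le c_0g'$ for all $g,g'\in\mathcal G$. Fix $L>0$. For $0<\alpha\le1$ define

$$\mathcal F_\alpha=\big\{f_0:\ f_0(\cdot|x)\in\mathcal G,\ \ H(f_0(\cdot|x),f_0(\cdot|x'))\le L|x-x'|^\alpha\ \text{ for all }x,x'\big\}.$$

For $\alpha=1$ this is, up to constants, the Kullback–Leibler continuity condition of De Blasi and Walker (2016). Put

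$$B(\eta,g)=\{f:\ H(f,g)\le\eta,\ \ f(y)\ge g(y)/2\text{ for }|y|\le\log(1/\eta)\}.$$

Throughout, $\tilde\Pi$ satisfies the following conditions for some $s>0$, where $o(1)$ refers to $\eta\to0$.

- **(a1)** $\inf_{g\in\mathcal G}\tilde\Pi(B(\eta,g))\ge\exp(-\eta^{-s-o(1)})$.
- **(a2)** For every $\tau>0$, all large $n$ and all $1\le k\le n$, there is a set $S$ with $\tilde\Pi(S^c)\le e^{-k}$ and $\log N(1/n,S)\le kn^\tau$.
- **(a3)** For every $t\in(0,s]$ there is $g_t\in\mathcal G$ with $\tilde\Pi(B(\eta,g_t))\ge\exp(-\eta^{-t-o(1)})$ and $\tilde\Pi(\|f-g_t\|_1\le\eta)\le\exp(-\eta^{-t+o(1)})$.

The first two are prior mass and sieve conditions of the usual kind. The third says that $s$ is sharp and that $\mathcal G$ also contains simpler densities. All three are verified for Dirichlet process mixtures in Section 2.2.

We compare two properties of the posterior, uniform contraction and contraction under independence:

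$$(\mathrm U_a)\qquad\sup_{f_0\in\mathcal F_\alpha}E_0\,\Pi_n\big(\|f-f_0\|_{1,\infty}>n^{-a}\,\big|\,(Y,X)_{1:n}\big)\to0,$$

$$(\mathrm I_b)\qquad E_0\,\Pi_n\big(\|f-f_0\|_{1,2}>n^{-b}\,\big|\,(Y,X)_{1:n}\big)\to0\quad\text{for each }f_0\in\mathcal G.$$

Note that $(\mathrm U_a)$ implies $(\mathrm I_a)$. The relevant exponents are

$$b^*=\frac1{2+s},\qquad a^*=\frac1{2+d/\alpha+s},\qquad a^\circ=\frac{\alpha}{2\alpha+d}\cdot\frac2{2+s},$$

and they satisfy $a^\circ<a^*<b^*$.

A *dyadic tree prior* starts from $\mathbb X$. Each cube $C$ that is reached is split into its $2^d$ children with probability $p_n(C)$, independently, and is otherwise a cell. The tree is assumed finite almost surely.

**Theorem 2.1.** *Let $0<a\le b<b^*$.*

*(i) If a convex partition prior satisfies $(\mathrm U_a)$ and $(\mathrm I_b)$, then (2) holds.*

*(ii) If (2) holds strictly, some dyadic tree prior satisfies $(\mathrm U_a)$ and $(\mathrm I_b)$. The latter holds even in the norm $\|\cdot\|_{1,\infty}$ and uniformly on $\mathcal G$.*

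The partition priors of Chipman et al. (1998), Ma (2017) and Payne et al. (2020) give a fixed positive probability to the trivial partition. Such priors are confined to the end of (2) that is worst for the supremum $L_1$ norm.

**Theorem 2.2.** *(i) A convex partition prior with $\pi_n(T=\{\mathbb X\})\ge\exp(-n^{s/(2+s)})$ fails $(\mathrm U_a)$ for every $a>a^\circ$.*

*(ii) Consider a dyadic tree prior with $p_n(C)\le\bar p<1$. For every $a>a^\circ$ there is $f_0\in\mathcal F_\alpha$, not depending on $n$, such that*

$$E_0\,\Pi_n\big(\|f-f_0\|_{1,\infty}\le n^{-a}\,\big|\,(Y,X)_{1:n}\big)\to0.$$

*(iii) Suppose that splitting stops at cubes of side $\asymp n^{-1/(2\alpha+d)}$, and that $n^{-c}\le p_n(C)\le\bar p<1$ for larger cubes. Then $(\mathrm U_a)$ holds for every $a<a^\circ$.*

Convexity cannot be dropped, even for one cell. Divide $\mathbb X$ into equal dyadic cubes of volume $m/n$, where $m\asymp n^{(2+s)a^*}$. Let each cube, independently, be a cell of its own with probability $\exp(-m^{s/(2+s)})$, and pool all the other cubes into one cell.

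**Theorem 2.3.** *This prior satisfies $(\mathrm U_a)$ for every $a<a^*$ and $(\mathrm I_b)$ for every $b<b^*$.*

### 2.2 Prior specification

Let $\phi_\sigma$ be the centered normal density with variance $\sigma^2$, and let $\phi=\phi_1$. Take $\tilde\Pi$ to be the law of

$$f_{F,\sigma}=\phi_\sigma*F,\qquad F\sim\mathrm{DP}(\vartheta F^*),\qquad\sigma^{-r}\sim\text{Gamma},\tag{3}$$

where $F$ and $\sigma$ are independent and $r\in\{1,2\}$. We assume that $F^*$ has a positive continuous density whose logarithm lies between $-|\mu|^c$ and $-|\mu|^{1/c}$ for large $|\mu|$ and some $c>1$. A normal $F^*$ qualifies. For $\beta,L'>0$ let

$$\mathcal G_\beta=\Big\{\phi h:\ \textstyle\int\phi h=1,\ \ 1/2\le h\le2,\ \ \|h-1\|_\beta\le L'\Big\}.$$

Here $\|\cdot\|_\beta$ is the Hölder–Zygmund norm on $\mathbb R$, which is equivalent to the Hölder norm when $\beta$ is not an integer.

**Proposition 2.1.** *The prior (3) satisfies (a1)–(a3) on $\mathcal G=\mathcal G_\beta$ with $s=r/\beta$.*

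### 2.3 Convergence rates

Taking $b=a$ in Theorem 2.1(i) shows that no convex partition prior satisfies $(\mathrm U_a)$ with $a>a^*$. By Proposition 3.3 below, a regular dyadic partition into about $n^{a^*d/\alpha}$ cubes satisfies it for every $a<a^*$. So $a^*=a^*(\alpha)$ is the best exponent when $\alpha$ is known. Since $\mathcal G\subset\mathcal F_{\alpha'}$ for every $\alpha'$, Theorem 2.1(i) also gives the following.

**Corollary 2.1.** *Let $\alpha<\alpha'\le1$. Suppose that a convex partition prior contracts on $\mathcal F_{\alpha'}$, in either norm, at every rate $n^{-b}$ with $b<a^*(\alpha')$. Then $(\mathrm U_a)$ on $\mathcal F_\alpha$ requires*

$$a\le\frac{1-s\,a^*(\alpha')}{2+d/\alpha}<a^*(\alpha).$$

For the prior (3) with $r=1$,

$$\frac1{a^*}=2+\frac d\alpha+\frac1\beta,\qquad\frac1{a^\circ}=2+\frac d\alpha+\frac1\beta+\frac d{2\alpha\beta}.$$

The first is the familiar anisotropic exponent, and the extra term in the second is the cost incurred by Bayesian CART. For $d=\alpha=\beta=1$ the two rates are $n^{-1/4}$ and $n^{-2/9}$.

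The setting of De Blasi and Walker (2016) is $d=\alpha=1$ and $r=2$, where $a^*=\beta/(3\beta+2)$. With about $n^{\beta/(3\beta+2)}$ cells they obtain the exponent $a^*/2$, under weaker conditions on the tails. On our class, a dyadic partition of that size attains twice their exponent, and no convex partition prior improves on this. Learning the partition with the tree of Theorem 2.2(iii) gives exactly $\beta/(3\beta+3)$.

## 3 Proofs

Write the posterior probability of a set $A$ as $D_n^{-1}\int_AR_n(f)\,\Pi_n(df)$, where

$$R_n(f)=\prod_i\frac{f(Y_i|X_i)}{f_0(Y_i|X_i)},\qquad D_n=\int R_n\,d\Pi_n.$$

Put $\kappa=s/(2+s)=1-2b^*$. The following two lemmas are proved in the Appendix.

**Lemma 3.1.** *Fix $\tau>0$ and let $\Omega_n=\{\max_i|Y_i|\le\tau\log n\}$, an event of high probability. Let $f_0\in\mathcal F_\alpha$ and $g\in\mathcal G$, and assign to each cell a radius $\eta_C\le n^{-\tau}$. Given the covariates, the inequality*

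$$D_n\ge n^{-2}\exp\Big\{-c\sum_iH^2(f_0(\cdot|X_i),g)\Big\}\int\prod_{C\in T}\tilde\Pi(B(\eta_C,g))\,e^{-cn_C\eta_C^2}\,\pi_n(dT)$$

*holds on $\Omega_n$, outside an event of probability at most $n^{-2}$. The same is true for a subsample.*

**Lemma 3.2.** *Fix $\tau>0$ and let $n$ be large. Let $m\le n$ and $u\le1$ satisfy $mu^2\ge n^\tau$, and let $h_1,\dots,h_m$ be densities. There is an acceptance region $A\subset\mathbb R^m$ such that $(\otimes_ih_i)(A^c)\le e^{-mu^2}$ and*

$$\int_{\{f:\ m^{-1}\sum_i\|f-h_i\|_1>6u\}}f^{\otimes m}(A)\,\tilde\Pi(df)\le2\exp(-mu^2n^{-\tau}).$$

### 3.1 Lower bounds

We use three classical facts.

- **(F1)** A bounded convex set $C$ of positive volume contains an open ellipsoid of volume at least $d^{-d}|C|$, and lies in a closed one of volume at most $d^d|C|$ (John, 1948).
- **(F2)** For $v<1/2$, some set of $O(v^{-1}\log(1/v))$ points meets every open ellipsoid in $\mathbb X$ of volume at least $v$ (Haussler and Welzl, 1987).
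- **(F3)** A class of sets of bounded VC dimension cuts out at most $n^c$ subsets of the sample. With high probability, all its members satisfy $nQ(A)/2-c\log n\le n_A\le2nQ(A)+c\log n$ (Boucheron et al., 2005, Sections 3 and 5.1).

**The true density.** Fix $0<a<\rho<b^*$ such that

$$\gamma=(2+d/\alpha)a+s\rho-1>0,$$

and set $\epsilon_n=n^{-a}$ and $v_n=n^{(2+s)\rho-1}$. Let $g=g_s$ and $\tilde g=g_{s/2}$, which are distinct by (a3).

For each large $j$, let $J_j\subset\mathbb X$ be a cube of side $\gtrsim j^{-2}$. By (F1) and (F2), there is a set $\mathcal Z_j\subset J_j$ of $O(j/v_{2^j})$ points that meets every convex subset of $J_j$ of volume above $v_{2^{j+1}}$. Define

$$\psi_j(x)=\frac{3\epsilon_{2^j}}{\|\tilde g-g\|_1}\Big(1-\frac{\operatorname{dist}(x,\mathcal Z_j)}{c_1\epsilon_{2^j}^{1/\alpha}}\Big)_+,\qquad f_0(\cdot|x)=g+\psi_j(x)(\tilde g-g).\tag{4}$$

For large $j$ we have $f_0(\cdot|x)\in\mathcal G$ by convexity, and

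$$H^2(f_0(\cdot|x),f_0(\cdot|x'))\le2c_0|\psi_j(x)-\psi_j(x')|^2.$$

The $\alpha$-Hölder constant of $\psi_j$ is $O(c_1^{-\alpha})$. Hence $f_0\in\mathcal F_\alpha$ once $c_1$ is large.

For $2^j\le n<2^{j+1}$ write $J=J_j$ and $U=\{x\in J:\psi_j(x)>0\}$. Then $|U|\lesssim\epsilon_n^{d/\alpha}v_n^{-1}\log n$, so

$$n|U|\epsilon_n^2\lesssim n^{1-2\rho-\gamma}\log n,\qquad|U|=o(|J|).\tag{5}$$

We condition on the covariates and work on the event in (F3) for the sets $E$, $E\setminus U$ and $U$, where $E$ ranges over ellipsoids. By (F1), $n_C\lesssim n|C|+\log n$ for all convex $C$.

**The cost of a partition.** Define

$$u_C=\min\{n^{-a/2},(n|C|)^{-b^*}\},\qquad k_C=u_C^{-s},\qquad K(T)=\sum_{C\in T}k_C,$$

$$M(\theta)=\int\exp\{-n^\theta K(T)\}\,\pi_n(dT).$$

We have $n^{-1/2}\le u_C\le n^{-a/2}$ and $n|C|u_C^2\le k_C$, with equality in the latter if $u_C<n^{-a/2}$. In particular $n_Cu_C^2\lesssim k_C$.

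The next two propositions show that $\pi_n$ matters only through the ratio $M(-\xi)/M(\tau)$. Resolving the bumps in (4) requires this ratio to be large, while contraction under independence requires it to be small.

**Proposition 3.1.** *Let $f_0\in\mathcal F_\alpha$ be given by (4) on $J$. Let $\Pi_n$ be a convex partition prior on $J$, updated with the observations that have $X_i\in J$. For every $\tau>0$ and all small enough $\xi>0$, with high probability the set $\mathcal A=\{\sup_{x\in J}\|f(\cdot|x)-f_0(\cdot|x)\|_1\le\epsilon_n\}$ has posterior probability at most*

$$\frac{M(-\xi)}{M(\tau)}\exp(-n^{1-2\rho-\xi}).$$

*Proof.* For the denominator, apply Lemma 3.1 with $\eta_C=u_C$. By (a1), the factor belonging to $C$ is at least $\exp(-n^\tau k_C)$. The Hellinger sum is $O(n_U\epsilon_n^2)$. Hence, by (5), with high probability

$$D_n\ge n^{-2}M(\tau)\exp\{-c-cn^{1-2\rho-\gamma}\log n\}.\tag{6}$$

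For the numerator, consider a draw $(T,(f_C))$ that lies in $\mathcal A$. Every $f_C$ is within $7\epsilon_n$ of $g$. A cell of volume above $v_n$ contains a point of $\mathcal Z_j$, where $\|f_0(\cdot|x)-g\|_1\ge3\epsilon_n$. It therefore cannot also contain a point where $f_0(\cdot|x)=g$, so it lies in $U$. By (5), cells of volume at most $v_n$ cover at least half of $J$. Each of them has $k_C\ge(n|C|)^\kappa\ge n^{1-2\rho}|C|$. Thus

$$K(T)\ge n^{1-2\rho}|J|/2.\tag{7}$$

Call a cell *small* if $u_C\ge\epsilon_n$. For any other cell, let $E_C$ be the inner ellipsoid in (F1). Call that cell *clean* if $|E_C\cap U|\le|E_C|/2$. The cells that are neither small nor clean have total volume at most $2d^d|U|$, and they satisfy $k_C\le n|C|\epsilon_n^2$. By (5) and (7), they account for at most half of $K(T)$.

Now consider all index sets $\{i:X_i\in E\setminus U\}$, for ellipsoids $E\subset J$, whose size $m$ satisfies $m^\kappa\ge n^{as/2}$. Under $P_0$ the corresponding responses are iid from $g$. Apply Lemma 3.2 to each set, with $h_i=g$, $u=m^{-b^*}$ and $\xi/8$ in place of $\tau$. There are at most $n^c$ such sets, so the event $\Omega'$ that all these tests accept has high probability.

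Let $P_f$ be the law of the responses under $f$. Given the covariates,

$$E_0\Big[\mathbb 1_{\Omega'}\int_{\mathcal A}R_n\,d\Pi_n\Big]\le\int_{\mathcal A}P_f(\Omega')\,\Pi_n(df).$$

Given $T$, we bound the right side by a product over cells.

- For a small cell we keep only the constraint $\|f_C-g\|_1\le7\epsilon_n$. By (a3) this contributes at most $\exp(-\epsilon_n^{-s+o(1)})$, and $k_C\le\epsilon_n^{-s}$.
- For a clean cell we keep only the test on $E_C\setminus U$, for which $m\asymp n|C|$ and $m^\kappa\asymp k_C>n^{as}$. It contributes at most $2\exp(-m^\kappa n^{-\xi/8})+\tilde\Pi(\|f-g\|_1\le6m^{-b^*})$.

By (a3), both contributions are at most $\exp(-n^{-\xi/4}k_C)$. The other cells contribute at most one. Using (7) and $|J|=n^{-o(1)}$, the expectation is therefore at most

$$\int_{\{T:\ (7)\text{ holds}\}}\exp\{-n^{-\xi/4}K(T)/2\}\,\pi_n(dT)\le M(-\xi)\exp(-n^{1-2\rho-\xi/2}).$$

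Markov's inequality and (6) complete the proof when $\xi<\min(\gamma,1-2\rho)$. □

**Proposition 3.2.** *Let $J=\mathbb X$, and suppose that a convex partition prior satisfies $(\mathrm U_a)$ and $(\mathrm I_b)$ with $b<b^*$. For every $\omega\in(0,a/2)$ there is $\tau>0$ such that, for all small enough $\xi>0$, with high probability*

$$M(-\xi)/M(\tau)\le\exp(n^{1-2b+4\omega}).$$

*Proof.* Choose $t<s$ so close to $s$ that $\omega t>(s-t)/2$. Let the data come from $g_t$, and take $\xi\le a(s-t)/(4+2t)$.

Apply Lemma 3.1 with center $g_t$ and radii $\eta_C=u_Cn^{-\xi}$. By (a3),

$$-\log\tilde\Pi(B(\eta_C,g_t))\le k_Cu_C^{s-t}n^{\xi t+o(1)}\le k_Cn^{-2\xi+o(1)}.$$

Also $n_C\eta_C^2\lesssim k_Cn^{-2\xi}$. Hence $D_n\ge n^{-2}M(-\xi)$ with high probability.

Let $\mathcal A'=\{\|f-g_t\|_{1,\infty}\le\epsilon_n,\ \|f-g_t\|_{1,2}\le n^{-b}\}$. Given the covariates, the numerator of its posterior probability has expectation at most $\Pi_n(\mathcal A')$. By the exponential Markov inequality,

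$$\Pi_n(\mathcal A')\le e^{n^{1-2b+3\omega}}\int\prod_{C\in T}\Big[\int_{\|f-g_t\|_1\le\epsilon_n}e^{-n^{1+3\omega}Q(C)\|f-g_t\|_1^2}\,\tilde\Pi(df)\Big]\pi_n(dT).$$

Split the inner integral at $\|f-g_t\|_1=u_Cn^{-\omega}$. By (a3), the part below this value is at most

$$\exp\{-k_Cu_C^{s-t}n^{\omega t-o(1)}\}\le\exp\{-k_Cn^{\omega t-(s-t)/2-o(1)}\}.$$

The part above it is empty unless $u_C<n^{-a/2}$. In that case $n|C|u_C^2=k_C$, and the integrand is at most $\exp(-cn^\omega k_C)$. So for $0<\tau<\min\{\omega,\ \omega t-(s-t)/2\}$, each inner integral is at most $\exp(-n^\tau k_C)$.

By hypothesis, $\mathcal A'$ has posterior probability at least $1/2$ with high probability. Markov's inequality now gives

$$1/2\le n^3\exp(n^{1-2b+3\omega})\,M(\tau)/M(-\xi).$$

This inequality involves only the covariates, whose law does not depend on $f_0$. □

*Proof of Theorem 2.1(i).* Suppose that (2) fails. After decreasing $a$ slightly, which preserves $(\mathrm U_a)$, we can choose $\rho\in(a,b)$ with $\gamma>0$. Take $J_j=\mathbb X$ and $4\omega+\xi<2(b-\rho)$. By Propositions 3.1 and 3.2, under the densities (4) the posterior probability of $\{\|f-f_0\|_{1,\infty}\le n^{-a}\}$ tends to zero. This contradicts $(\mathrm U_a)$. □

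*Proof of Theorem 2.2(i) and (ii).* We may assume $a^\circ<a<b^*$. Since $(2+d/\alpha)a^\circ+sb^*=1$, we can choose $\rho\in(a,b^*)$ with $\gamma>0$. If $\pi_n(T=\{J\})\ge\exp(-n^\kappa)$, then $k_J\le n^\kappa$ gives

$$M(-\xi)/M(\tau)\le\exp(2n^{1-2b^*+\tau}).$$

The bound in Proposition 3.1 then tends to zero for $\xi+\tau<2(b^*-\rho)$. With $J=\mathbb X$ this proves (i).

For (ii), choose dyadic cubes $J_j$, $j\ge j_0$, of side $\asymp j^{-2}$, whose concentric enlargements by a factor of three are disjoint. For large $j_0$, each $\psi_j$ is supported in the enlargement of $J_j$. Thus $\psi=\sum_j\psi_j=\max_j\psi_j$ obeys the same Hölder bound and equals $\psi_j$ on $J_j$. Define $f_0$ by (4) with $\psi$ in place of $\psi_j$.

If $J$ is not a node of the tree, it lies within one cell, and then $\|f-f_0\|_{1,\infty}\ge3\epsilon_n/2$. Given that $J$ is a node, the posterior on $J$ is that of a tree prior on $J$ with $\pi_n(T=\{J\})\ge1-\bar p$. The preceding bound applies to it. □

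### 3.2 Upper bounds

For a dyadic cube $C$ let $m_C=n|C|$ and

$$f_{0,C}=\frac1{Q(C)}\int_Cf_0(\cdot|x)q(x)\,dx\in\mathcal G.$$

Define

$$Z(C,A)=\int_A\prod_{X_i\in C}f(Y_i)\,\tilde\Pi(df),\qquad\Lambda(C)=\prod_{X_i\in C}f_{0,C}(Y_i),$$

and write $Z(C)$ when $A$ is the whole space. For a dyadic cube $I\subset C$, let $T(C,I)$ be the smallest tree partition of $C$ that has $I$ as a cell.

Fix $\mu_0>0$ and a small $\tau>0$, and put $\lambda=n^\tau$. Consider the $O(n\log n)$ pairs $I\subset C$ with $m_I\gtrsim n^{\mu_0}$. For these, $T(C,I)$ has $O(\log n)$ cells. We claim that, for any prescribed $\epsilon\le1$, with high probability all these pairs satisfy $n_C\asymp m_C$,

$$Z(C)\ge\Lambda(C)\exp(-\lambda m_C^\kappa),\tag{8}$$

and, whenever $m_I\epsilon^2\ge\lambda^2$,

$$Z\big(C,\{\|f-f_{0,I}\|_1>\epsilon/2\}\big)\le\exp(-m_I\epsilon^2/\lambda)\prod_{C'\in T(C,I)}\Lambda(C').\tag{9}$$

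The counts are controlled by (F3). For (8), condition only on which $X_i$ fall in $C$. The responses in $C$ are then iid from $f_{0,C}$, and Lemma 3.1 applies with the trivial partition and radius $m_C^{-b^*}$.

For (9), condition only on which $X_i$ fall in each cell of $T(C,I)$. The product on the right of (9) is then the true joint density of the responses in $C$. Apply Lemma 3.2 to the responses in $I$, with $u=\epsilon/12$ and $\tau/2$ in place of $\tau$. On the acceptance event, the left side of (9) divided by this product has expectation at most $2\exp(-n_Iu^2n^{-\tau/2})$. Markov's inequality at level $n^{-2}$ and a union bound finish the claim. Because of this conditioning, the variation of $f_0$ inside a cell does not enter (8) or (9).

**Proposition 3.3.** *Let $\underline m\asymp n^{\mu_0}$ and $\overline m\asymp n^{\mu_1}$, with $\underline m\le\overline m$, be values of $m_C$. Suppose that a dyadic tree prior always splits when $m_C>\overline m$, never splits when $m_C\le\underline m$, and has $\exp(-n^\nu)\le p_n(C)\le\bar p<1$ in between. Then $(\mathrm U_a)$ holds provided that*

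$$(2+s)a<\mu_0<1-ad/\alpha,\qquad\kappa\mu_1<\nu<1-(2+d/\alpha)a.$$

*Proof.* Let $\epsilon=n^{-a}$. Let $m_0\asymp n^{1-ad/\alpha}$ be the value of $m_I$ for the largest dyadic cubes with $2L(\operatorname{diam}I)^\alpha\le\epsilon/2$. For large $n$, $m_0>\underline m$.

Suppose that $\|f_C-f_0(\cdot|x)\|_1>\epsilon$ for a cell $C$ and some $x\in C$. Take $I=C$ if $m_C\le m_0$. Otherwise let $I$ be the subcube containing $x$ with $m_I=m_0$. In both cases $f_C$ belongs to $A=\{\|f-f_{0,I}\|_1>\epsilon/2\}$.

Let $W(C)$ be the marginal likelihood of the responses in $C$, given that $C$ is a node. The posterior probability that $C$ is a cell and $f_C\in A$ is at most $Z(C,A)/W(C)$. We bound $W(C)$ below by the contribution of $T(C,I)$, and use (8) and (9). For $I=C$ the resulting bound is

$$(1-\bar p)^{-1}\exp(\lambda m_C^\kappa-m_C\epsilon^2/\lambda),$$

and for $I\ne C$ it is

$$\exp\{c(n^\nu+\lambda\overline m^{\,\kappa})\log n-m_0\epsilon^2/\lambda\}.$$

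The first uses cubes with $m_C^{1-\kappa}\epsilon^2\gtrsim n^{2(b^*\mu_0-a)}$, a positive power of $n$. In the second, $m_0\epsilon^2\asymp n^{1-(2+d/\alpha)a}$. For small $\tau$, both bounds are therefore at most $\exp(-n^c)$ for some $c>0$. Summing over the pairs completes the proof. □

*Proof of Theorem 2.2(iii).* Apply Proposition 3.3 with $\overline m=n$ and $\mu_0=2\alpha/(2\alpha+d)=(2+s)a^\circ$. A suitable $\nu$ exists because $\kappa=1-(2+d/\alpha)a^\circ$. □

The regular partition in Section 2.3 is the case $\mu_0=\mu_1=(2+s)a^*$.

*Proof of Theorem 2.1(ii).* Choose $b'\in(b,b^*)$ and $\nu$ with $sb'<\nu<1-(2+d/\alpha)a$. Let $\mu_1=(2+s)b'$ and take $\mu_0$ slightly above $(2+s)a$. This is admissible because $a<a^*$. Set $p_n(C)=\exp(-n^\nu)$ in the intermediate range. Proposition 3.3 gives $(\mathrm U_a)$.

Now let $f_0\in\mathcal G$, and consider the cubes with $m_C=\overline m$. By Markov's inequality, with high probability the marginal likelihood of each, given that it is split, is at most $n^2\Lambda(C)$. By (8), its posterior probability of being split is at most $cn^2\exp(\lambda\overline m^{\,\kappa}-n^\nu)$. Since $\overline m^{\,\kappa}\asymp n^{sb'}$, the posterior concentrates on the partition formed by these cubes.

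Finally, apply (8) and (9) with $I=C$ and $\epsilon=n^{-b}$. As $\overline m^{\,1-\kappa}\epsilon^2\asymp n^{2(b'-b)}$, all cell densities are within $n^{-b}$ of $f_0$ with posterior probability tending to one. □

### 3.3 One pooled cell

*Proof of Theorem 2.3.* Write $p=\exp(-m^\kappa)$. Let $f_*\sim\tilde\Pi$ be the density of the pooled cell, drawn even if that cell is empty. Condition on the cube in which each $X_i$ falls.

*Uniform contraction.* Let $a<a^*$, $\epsilon=n^{-a}$ and $u=\epsilon/36$. Then $m\epsilon^2/m^\kappa$ grows as a power of $n$, and $f_0$ varies by $o(\epsilon)$ within each cube. It suffices to show that the density on each cube $I$ is within $\epsilon/2$ of $f_{0,I}$. For cubes that are cells of their own, this follows from (8) and (9). We treat the pooled cubes in two steps.

First, consider a given set of $j\ge1$ pooled cubes, and the event that $\|f_*-f_{0,I'}\|_1>6u$ for every cube $I'$. Apply Lemma 3.2 to the responses in these $j$ cubes, followed by Markov's inequality at level $n^{-2j}$. With high probability, simultaneously for all such sets, their likelihood integrated over this event is at most $\exp(-jm\epsilon^2/\lambda)\prod_I\Lambda(I)$. Compare this with the partition that has no pooled cube. By (8), the posterior probability of the event together with this pooled set is at most

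$$p^{-j}\exp(j\lambda m^\kappa-jm\epsilon^2/\lambda).$$

The sum over all sets tends to zero. So, unless the pooled cell is empty, $f_*$ lies within $6u$ of some $f_{0,I'}$.

Second, fix $I,I'$ with $\|f_{0,I}-f_{0,I'}\|_1>12u$, and let $A=\{\|f-f_{0,I'}\|_1\le6u\}$. Let $\nu_I$ be the posterior of $f_*$ given the observations outside $I$. It is independent of the responses in $I$. The posterior probability that $I$ is pooled and $f_*\in A$ is at most

$$\frac1{pZ(I)}\int_A\prod_{X_i\in I}f(Y_i)\,\nu_I(df).$$

Every $f\in A$ gives the set $\{f_{0,I'}>f_{0,I}\}$ at least $3u$ more mass than $f_{0,I}$ does. By Hoeffding's inequality, a test based on the frequency of this set has both errors at most $e^{-2n_Iu^2}$. Hence, with high probability, the integral is at most $n^3e^{-2n_Iu^2}\Lambda(I)$ for all pairs. By (8), the sum of these posterior probabilities tends to zero. Together, the two steps give $\|f_*-f_{0,I}\|_1\le18u=\epsilon/2$ for every pooled cube $I$.

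*Independence.* Let $f_0\in\mathcal G$. All cubes are pooled with prior probability tending to one, so (8) gives $D_n\ge\exp(-\lambda n^\kappa)/2$. The prior probability of at least $j_0=\lceil6\lambda(n/m)^\kappa\rceil$ separate cubes is at most $(np)^{j_0}\le\exp(-3\lambda n^\kappa)$. The posterior probability of this event therefore tends to zero.

Otherwise the separate cubes have total volume $O(\lambda(m/n)^{1-\kappa})$. By (8) and (9), their squared errors are at most $\lambda^3m^{\kappa-1}$. They thus contribute $O(\lambda^4n^{\kappa-1})$ to $\|f-f_0\|_{1,2}^2$.

There remain at most $n^{j_0}\le\exp(\lambda n^\kappa)$ possible pooled cells, each containing at least $n/2$ observations. Apply Lemma 3.2 to each, with $u^2=\lambda^3n^{\kappa-1}$. All these tests accept with high probability. On that event, the part of the numerator where $\|f_*-f_0\|_1>6u$ has expectation at most $2\exp(-\lambda^2n^\kappa/2)$. Hence the posterior concentrates on $\|f-f_0\|_{1,2}^2\lesssim\lambda^4n^{-2b^*}$. Since $\tau$ is arbitrarily small, $(\mathrm I_b)$ follows. □

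## 4 Discussion

### 4.1 The role of zero-one dependence

Theorem 2.3 shows that the obstruction is neither statistical nor due to zero-one dependence as such. It arises when a density cannot be reused on the other side of a local feature. Reusing a parameter across separated segments, so as to pay for it only once, is an idea familiar from online learning (Bousquet and Warmuth, 2002).

The infinite dimension of the cells is also essential. As $s\to0$, inequality (2) reduces to $a\le\alpha/(2\alpha+d)$, with no restriction from $b$. This agrees with the positive results for regression trees.

### 4.2 Scope of the results

Our results determine exponents. They do not identify logarithmic factors or decide what happens when (2) is an equality. They concern the posterior distribution, and we do not prove a lower bound for the posterior predictive density.

The priors in Theorems 2.1(ii) and 2.3 use $\alpha$ and $s$. Their role is to show that (2) is sharp and that convexity is needed. The tree in Theorem 2.2(iii) does not use $s$, but its maximal depth depends on $\alpha$. Without that limit the lower bound of Theorem 2.2(ii) still holds, and we do not know whether it is attained.

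## Appendix

*Proof of Lemma 3.1.* The tail assumption on $\mathcal G$ gives $P_0(\Omega_n)\to1$ uniformly. Let $f\in B(\eta,g)$, $g'\in\mathcal G$ and $\mathbb Y=\{|y|\le\log(1/\eta)\}$. On $\mathbb Y$ we have $g'\le2c_0f$, so $(g'-f)^2/f\le c(\sqrt{g'}-\sqrt f)^2$. Moreover,

$$\int_{\mathbb Y^c}f\le2\int_{\mathbb Y^c}g+2\eta^2\lesssim\eta^2.$$

From the identity $g'^2/f=(g'-f)^2/f+2g'-f$ we obtain

$$\int_{\mathbb Y}g'^2/f\le1+c\{\eta^2+H^2(g',g)\}.$$

Put $h(T)=c\sum_Cn_C\eta_C^2+c\sum_iH^2(f_0(\cdot|X_i),g)$. If $f_C\in B(\eta_C,g)$ for all $C\in T$, then, given the covariates,

$$E_0\big[\mathbb 1_{\Omega_n}e^{-h(T)}/R_n(f)\big]\le1.$$

Restrict $e^{-h(T)}\,d\Pi_n$ to this set of $(T,(f_C))$. Let $G$ be the mass of the restriction and $\nu$ its normalization. Then $D_n\ge G\int e^hR_n\,d\nu$, so Jensen's inequality gives $G/D_n\le\int e^{-h}R_n^{-1}\,d\nu$. Thus $E_0[\mathbb 1_{\Omega_n}G/D_n]\le1$, and Markov's inequality applies. □

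*Proof of Lemma 3.2.* We use the tests of Yatracos (1985). Take $S$ from (a2) with $k=mu^2n^{-\tau}$, and a $1/n$-net $f_1,\dots,f_N$ of $S$ with $\log N\le mu^2$. Let $A$ be the set on which

$$\frac1m\sum_{i=1}^m\Big[\mathbb 1\{f_l(y_i)>h_i(y_i)\}-\int_{\{f_l>h_i\}}h_i\Big]\le u\qquad\text{for all }l.$$

Hoeffding's inequality gives $(\otimes_ih_i)(A^c)\le Ne^{-2mu^2}\le e^{-mu^2}$.

Let $f\in S$ satisfy $m^{-1}\sum_i\|f-h_i\|_1>6u$, and choose $l$ with $\|f-f_l\|_1\le1/n\le u$. Under $f$, the $l$-th statistic has mean at least $3u-u/2-u/2=2u$. So $f^{\otimes m}(A)\le e^{-2mu^2}$. The set $S^c$ contributes at most $e^{-k}$. □

*Proof of Proposition 2.1.* The moment matching below follows Ghosal and van der Vaart (2007), and the sieve follows Shen et al. (2013). We give the details because we need uniformity over $\mathcal G_\beta$ and the neighborhoods $B(\eta,g)$. Write $\ell=\log(1/\eta)$ and $\zeta=e^{-\ell^2}$.

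*Condition (a1).* Let $g=\phi h\in\mathcal G_\beta$. By Jackson's theorem, for $V\asymp\eta^{-1/\beta}$ there is a bounded function $h_V$ with spectrum in $[-V,V]$ and $\|h-h_V\|_\infty\le\eta/20$. We may normalize it so that $\int\phi h_V=1$.

Let $\sigma\in[1/(20V),1/(10V)]$, an event of prior probability at least $e^{-cV^r}$, and put $\varsigma^2=1-\sigma^2$. Define

$$\tilde h=\sum_{k\ge0}\frac1{k!}\Big(-\frac{\sigma^2}{2\varsigma^2}\Big)^kh_V^{(2k)}.$$

By Bernstein's inequality $\|h_V^{(k)}\|_\infty\le V^k\|h_V\|_\infty$, the series converges uniformly and $1/4\le\tilde h\le3$. It inverts Gaussian smoothing, in the sense that $\phi_{\sigma/\varsigma}*\tilde h=h_V$. Let $F_\sigma$ have density $\phi_\varsigma(\mu)\tilde h(\mu/\varsigma^2)$. Since

$$\phi_\sigma(y-\mu)\phi_\varsigma(\mu)=\phi(y)\phi_{\sigma\varsigma}(\mu-\varsigma^2y),$$

we get $\phi_\sigma*F_\sigma=\phi h_V$. In particular, $F_\sigma$ is a probability measure.

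We discretize $F_\sigma$ in three steps.

1. Move the mass outside $[-2\ell,2\ell]$, which is $O(\zeta^2)$, to the origin.
2. Divide $[-2\ell,2\ell]$ into $O(V\ell)$ intervals of length at most $\sigma$. On each, use Carathéodory's theorem to replace the measure by one with at most $k+1$ atoms and the same moments of order below $k=\lceil\ell^2\rceil$. By Taylor's formula and $\|\phi^{(k)}\|_\infty\le\sqrt{k!}$, the mixture changes by at most $2/(\sigma\sqrt{k!})$ in the supremum norm.
3. Round the atoms to a grid of mesh $\zeta^2$.

The total change in the mixture is $o(\zeta)$. The result has weights $w_1,\dots,w_N$, where $N\lesssim V\ell^3$, on atoms lying in disjoint intervals $U_1,\dots,U_N$ of length $\zeta^2$. Let $U_0$ be the complement of these intervals and put $w_0=0$. If $\sum_j|F(U_j)-w_j|\le\zeta^2$, then $\|f_{F,\sigma}-\phi h_V\|_\infty\le\zeta$.

The vector $(F(U_j))$ is a normalized vector of independent gamma variables, with shapes between $\exp(-\ell^{O(1)})$ and $\vartheta$. The required inequality holds if the $j$-th variable lies in $[w_j,w_j+\zeta^3]$ for every $j$. This has probability at least $\exp(-V\ell^{O(1)})$.

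On this event, $|f_{F,\sigma}/g-1|\le\eta/2$ on $[-\ell,\ell]$, and both densities give mass $o(\eta^2)$ to the complement. Hence $f_{F,\sigma}\in B(\eta,g)$, and

$$\tilde\Pi(B(\eta,g))\ge\exp(-cV^r-V\ell^{O(1)})=\exp(-\eta^{-r/\beta-o(1)})$$

uniformly in $g$.

*Condition (a2).* Use the stick-breaking representation of $F$, and let $N=\lceil c(k+\log n)\rceil$ for a large $c$. Let $S$ consist of the mixtures for which:

- the weights after the $N$-th sum to at most $n^{-2}$;
- the first $N$ atoms lie in $[-n^c,n^c]$;
- $n^{-2}\le\sigma\le e^{n^2}$.

The first requirement fails with probability at most $n^2\{\vartheta/(1+\vartheta)\}^N$. The other two fail with probability at most $e^{-c'n^2}$ for some $c'>0$. Thus $\tilde\Pi(S^c)\le e^{-k}$. Grids of mesh $n^{-4}$ for the first $N$ weights, the first $N$ atoms and $\log\sigma$ yield a $1/n$-net. Therefore $\log N(1/n,S)\lesssim N\log n\lesssim k\log^2n$.

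*Condition (a3).* Given $t\le r/\beta$, let $\beta'=r/t\ge\beta$ and

$$g_t(y)=\phi(y)\Big\{1+c_2\sum_{j\ge1}2^{-j\beta'}\sin(2^jy)\Big\}.$$

For small $c_2>0$, this density belongs to both $\mathcal G_\beta$ and $\mathcal G_{\beta'}$. The lower bound in (a3) is then (a1) for $\mathcal G_{\beta'}$.

For the upper bound, note that for $u,v>0$,

$$\int\phi(y)\sin(uy)\sin(vy)\,dy=\tfrac12\big(e^{-(u-v)^2/2}-e^{-(u+v)^2/2}\big)\ge0.$$

It follows that $\int g_t(y)\sin(2^jy)\,dy\ge c_22^{-j\beta'}/4$. On the other hand,

$$\Big|\int f_{F,\sigma}(y)\sin(2^jy)\,dy\Big|\le e^{-\sigma^24^j/2}.$$

Take the largest $j$ with $c_22^{-j\beta'}/4\ge2\eta$. Then $\|f_{F,\sigma}-g_t\|_1\le\eta$ forces $\sigma\le2^{-j}\sqrt{2\ell}$. This event has prior probability at most $\exp(-\eta^{-r/\beta'+o(1)})$. □
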